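\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{Algorithm}{Algorithm}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\Past}{\mathbf{P}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\join}{\mathop{\bowtie}\nolimits}

\title{A short proof of the sparse decomposition theorem\\
for nonlinear dynamical systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schlosser and Korda showed that a sparse dynamical system with state constraints splits into subsystems that can be read off a graph, and that its region of attraction, maximum positively invariant set and global attractor are obtained by gluing the corresponding sets of the subsystems. We give a short, self-contained proof. Gluing commutes with intersections and with the flow, and each of the three sets is built from the data by these two operations alone. The graph-theoretic part follows from one property of reachability. We use no results from attractor theory, and we allow solutions to blow up in finite time.
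\end{abstract}

\textbf{Keywords:} sparsity, decomposition, region of attraction, invariant set, global attractor

\section{Introduction}

The cost of computing the region of attraction (ROA), the maximum positively invariant (MPI) set or the global attractor (GA) of a nonlinear system grows quickly with the number of states. This is true in particular of the sum-of-squares methods in \cite{HK,KHJ,SKattr}. It is therefore useful to know when these sets are determined exactly by systems of lower dimension.

A subsystem is a group of states whose evolution does not involve the other states. Chen et al.\ \cite{Chen} used subsystems with a common block of states to reconstruct reachable sets. Schlosser and Korda \cite{SK} treated arbitrary overlaps, state constraints, and all three sets above. Informally, their main result says that the sparsity graph yields subsystems of an explicit maximal dimension $\omega$, and that a point lies in the ROA, MPI set or GA exactly when all its projections lie in the corresponding sets of the subsystems. Its two halves are Theorems~\ref{thm:graph} and~\ref{thm:sets} below, numbered as in \cite{SK}.\footnote{We follow the revised text of \cite{SK}, in which the blocks of constraints may overlap. An earlier version is numbered differently and also lists the weak attractor. That set is not part of the revised theorem and is not treated here.}

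The only earlier proof we know is the one in \cite{SK}. It is elementary, and we simplify it as follows. (i) For the graph part, \cite{SK} uses an induction along paths, a lemma on maximal paths in acyclic graphs, a covering proposition for the condensation graph, and a regrouping of the constraints. We replace these by the equivalence \eqref{eq:order} and three one-line checks. (ii) For the sets, \cite{SK} follows trajectories through two inclusions for the ROA and two for the MPI set. It then treats the GA by reversing time and quoting a characterization of attractors from \cite{Robinson}. We obtain all three formulas by substitution from one identity, Lemma~\ref{lem:flow}. (iii) The compactness fact that gives us the GA also gives the Hausdorff convergence of glued approximations, without subsequences.

The ingredients are not new. That projections intertwine the flows is the starting point of both \cite{Chen} and \cite{SK}. The gluing operation is the natural join of relational databases \cite{Codd}. It appears as an intersection of back-projections in \cite{Chen} and of extrusions in \cite{Liuzza}, and \cite[Theorem~1]{Liuzza} records that a glued set is recovered from its own projections. For direct products, the factorization of maximal invariant sets is noted in \cite[Remark~3.8]{KW}. In a related spirit, \cite{Carranza} derives a decomposition of attractors of discrete systems from the preservation of pullbacks. Lemma~\ref{lem:GA} is a form of the classical description of the attractor as an $\omega$-limit set \cite[Chapter~10]{Robinson}, and we prove it in full. Our contribution is the shorter route to the theorem.

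\section{Notation}

For $I\subset\{1,\dots,n\}$ we write $\Pi_I(x)=x_I=(x_i)_{i\in I}$. Lebesgue measure is $\lambda$, the open $\varepsilon$-neighborhood of a set $K$ is $B_\varepsilon(K)$, and $\dist$ is the Hausdorff distance. Given index sets $I_1,\dots,I_m$, we abbreviate $\Pi_j:=\Pi_{I_j}$ and define the \emph{join} of sets $S_j\subset\R^{|I_j|}$ by
\[
  \join_j S_j:=\{x\in\R^n:\ \Pi_j(x)\in S_j\text{ for } j=1,\dots,m\}.
\]
Exchanging two universal quantifiers shows that joins commute with intersections:
\begin{equation}\label{eq:cap}
  \bigcap_\alpha\ \join_j S_{j,\alpha}=\join_j\ \bigcap_\alpha S_{j,\alpha}.
\end{equation}
If compact sets $K_t$ decrease as $t\to\infty$, then
\begin{equation}\label{eq:nested}
  \dist(K_t,K)\to0,\qquad\text{where } K:=\bigcap_t K_t .
\end{equation}
Indeed, the compact sets $K_t\setminus B_\varepsilon(K)$ decrease and have no common point, so they are eventually empty.

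\section{Subsystem decomposition}

Let $f:\R^n\to\R^n$ be locally Lipschitz, let $X\subset\R^n$ be a constraint set, and consider
\begin{equation}\label{eq:ode}
  \dot x=f(x).
\end{equation}
The definitions and the algorithm in this section are those of \cite{SK}.

\begin{definition}[Subsystem decomposition]
An index set $I$ \emph{induces a subsystem} if $f_I=(f_i)_{i\in I}$ is a function of $x_I$ alone. The subsystem is the equation $\dot x_I=f_I(x_I)$ on $\R^{|I|}$. A \emph{subsystem decomposition} is a family $I_1,\dots,I_m$ of such sets that covers $\{1,\dots,n\}$. The set $X$ \emph{decomposes according to} index sets $I_1,\dots,I_m$ if $X=\join_jX_j$ for some sets $X_j\subset\R^{|I_j|}$.
\end{definition}

Suppose that $X$ decomposes according to some family $\J=(J_1,\dots,J_N)$, which need not induce subsystems:
\begin{equation}\label{eq:X}
  X=\{x\in\R^n:\ x_{J_r}\in Y_r\text{ for } r=1,\dots,N\}.
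\end{equation}

\begin{definition}[Sparsity graph, past]
The directed graph $G_{f,\J}$ has nodes $1,\dots,n$. It has an edge $k\to i$ if $f_i$ depends on $x_k$, or if $k$ and $i$ lie in a common $J_r$. The \emph{past} $\Past(i)$ consists of $i$ and all nodes with a directed path to $i$. We put $\omega:=\max_i|\Past(i)|$.
\end{definition}

\begin{Algorithm}\label{alg}
Contract each strongly connected component of $G_{f,\J}$ to one node. For each leaf of the resulting graph, that is, each component that no edge leaves, output the common past in $G_{f,\J}$ of its members.
\end{Algorithm}

\begin{theorem}\label{thm:graph}
The output $I_1,\dots,I_m$ of Algorithm~\ref{alg} is a subsystem decomposition, $X$ decomposes according to it with $X_j=\Pi_j(X)$, and $\max_j|I_j|=\omega$.
\end{theorem}

\begin{proof}
Reachability is reflexive and transitive, so
\begin{equation}\label{eq:order}
  k\in\Past(i)\iff\Past(k)\subset\Past(i).
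\end{equation}
Thus a component is a class of nodes with the same past, and it is a leaf exactly when this past is maximal under inclusion. The $I_j$ are therefore the maximal pasts. In particular $\max_j|I_j|=\omega$, and every past lies in some $I_j$. Now:
\begin{enumerate}
  \item[(a)] No edge enters a past from outside, so each $I_j$ induces a subsystem.
  \item[(b)] We have $i\in\Past(i)$, so the $I_j$ cover $\{1,\dots,n\}$.
  \item[(c)] We have $J_r\subset\Past(i)$ for $i\in J_r$, so each $J_r$ lies in some $I_j$.
\end{enumerate}
A point of $\join_j\Pi_j(X)$ agrees on each $I_j$, hence by (c) on each $J_r$, with some point of $X$. By \eqref{eq:X} it lies in $X$. The inclusion $X\subset\join_j\Pi_j(X)$ is trivial.
\end{proof}

\section{Decomposition of the region of attraction, maximum positively invariant set, and global attractor}

Let $\varphi_t(x)$ be the maximal solution of \eqref{eq:ode} with initial value $x$. Besides existence and uniqueness, we use two textbook facts \cite{Teschl}: each $\varphi_t$ is continuous on an open domain, and a solution that stays bounded does not cease to exist in finite time. A statement ``$\varphi_t(x)\in S$'' includes the assertion that $\varphi_t(x)$ is defined. With this convention, the image of a set $S$ at time $t\in\R$ is
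\begin{equation}\label{eq:image}
  \varphi_t(S)=\{x\in\R^n:\ \varphi_{-t}(x)\in S\}.
\end{equation}
The flow of the subsystem induced by $I_j$ is denoted by $\varphi^j_t$.

\begin{definition}[ROA, MPI set, GA]
For a time $T\ge0$ and a target set $X_\T$, the ROA and the MPI set are
\begin{align*}
  R_T&:=\{x:\ \varphi_t(x)\in X\text{ for all } t\in[0,T],\ \varphi_T(x)\in X_\T\},\\
  M_+&:=\{x:\ \varphi_t(x)\in X\text{ for all } t\ge0\}.
\end{align*}
A compact set $K$ is \emph{attracting} if $\dist(\varphi_t(M_+),K)\to0$ as $t\to\infty$. The GA, denoted by $\A$, is the smallest attracting compact subset of $X$.
\end{definition}

\begin{theorem}\label{thm:sets}
Let $I_1,\dots,I_m$ be a subsystem decomposition and let $X=\join_jX_j$ be compact. For the ROA, let also $X_\T=\join_jX_{j,\T}$. Write $R_T^j$, $M_+^j$ and $\A^j$ for the ROA, MPI set and GA of the $j$th subsystem with constraint set $X_j$ and target set $X_{j,\T}$. Then
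\[
  R_T=\join_jR_T^j,\qquad M_+=\join_jM_+^j,\qquad \A=\join_j\A^j .
\]
The last identity holds whenever the $\A^j$ exist, and they do exist if the $X_j$ are compact.
\end{theorem}

The three joins lie in $\join_jX_j=X$, so the additional condition $x\in X$ in the formulas of \cite{SK} is automatic. The sets $X_j$ supplied by Theorem~\ref{thm:graph} are compact when $X$ is. We prove Theorem~\ref{thm:sets} after two lemmas.

\begin{lemma}[Joins commute with the flow]\label{lem:flow}
For a subsystem decomposition $I_1,\dots,I_m$, any sets $S_j\subset\R^{|I_j|}$ and any $t\in\R$,
\[
  \varphi_t\bigl(\join_jS_j\bigr)=\join_j\varphi^j_t(S_j).
\]
\end{lemma}

\begin{proof}
By uniqueness, $\Pi_j\varphi_s(x)=\varphi_s^j(\Pi_jx)$ whenever $\varphi_s(x)$ is defined. Conversely, if all $\varphi_s^j(\Pi_jx)$ are defined, then so is $\varphi_s(x)$: every coordinate of the solution is a coordinate of a subsystem solution, and so stays bounded between the times $0$ and $s$. Hence $\varphi_s(x)\in\join_jS_j$ if and only if $\varphi^j_s(\Pi_jx)\in S_j$ for all $j$. Take $s=-t$ and use \eqref{eq:image}.
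\end{proof}

\begin{lemma}\label{lem:GA}
For any system \eqref{eq:ode} with a compact constraint set, the GA exists. For any constraint set for which it exists, $\A=\bigcap_{t\ge0}\varphi_t(M_+)$.
\end{lemma}

\begin{proof}
Since $M_+$ is positively invariant, the closures $K_t:=\overline{\varphi_t(M_+)}$ decrease. Under either hypothesis they are eventually bounded, so their intersection $K$ is attracting by \eqref{eq:nested}. Every attracting compact set contains $K$, because $K\subset K_t$ for all $t$. Under either hypothesis $K\subset X$, and therefore $\A=K$.

It remains to remove the closures. Let $x\in K$. Whenever $\varphi_s(x)$ is defined, continuity gives $\varphi_s(x)\in K_{t+s}$ for all $t\ge|s|$, so $\varphi_s(x)\in K$. The solution through $x$ thus stays in the compact set $K\subset X$ and exists for all real times. Hence $\varphi_{-t}(x)\in M_+$, that is, $x\in\varphi_t(M_+)$, for every $t\ge0$.
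\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sets}]
Express each set by flow images and intersections, using \eqref{eq:image} and Lemma~\ref{lem:GA}. Then move the join to the front, using Lemma~\ref{lem:flow} and \eqref{eq:cap}:
\begin{align*}
  R_T&=\varphi_{-T}(X_\T)\cap\bigcap_{0\le t\le T}\varphi_{-t}(X)\\
     &=\join_j\Bigl(\varphi^j_{-T}(X_{j,\T})\cap\bigcap_{0\le t\le T}\varphi^j_{-t}(X_j)\Bigr)=\join_jR_T^j,\\
  M_+&=\bigcap_{t\ge0}\varphi_{-t}(X)=\join_j\bigcap_{t\ge0}\varphi^j_{-t}(X_j)=\join_jM_+^j,\\
  \A&=\bigcap_{t\ge0}\varphi_t(M_+)=\join_j\bigcap_{t\ge0}\varphi^j_t(M_+^j)=\join_j\A^j .
\end{align*}
The line for $\A$ uses the line for $M_+$.
\end{proof}

This completes the proof of the main result of \cite{SK}.

\begin{remark}
Most of the text of the two lemmas serves to allow blow-up and noncompact $X_j$. Suppose that the flows are defined everywhere, as in the notation of \cite{SK}, and that the $X_j$ are compact. Then Lemma~\ref{lem:flow} is just the relation $\Pi_j\circ\varphi_{-t}=\varphi^j_{-t}\circ\Pi_j$ applied to preimages. Moreover $M_+$ is an intersection of compact sets, so Lemma~\ref{lem:GA} is just \eqref{eq:nested} with $K_t=\varphi_t(M_+)$.
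\end{remark}

\begin{remark}
Invertibility of the flow enters through \eqref{eq:image}, and the formula for the GA can fail for noninvertible maps. Take $F(x)=(2x_1^2-1,x_1,x_1)$ on $[-1,1]^3$, with $I_1=\{1,2\}$, $I_2=\{1,3\}$ and $X_1=X_2=[-1,1]^2$. The GA is $\{(2s^2-1,s,s):|s|\le1\}$, and both subsystems have the GA $\{(2s^2-1,s):|s|\le1\}$. Their join contains the extra point $(1,1,-1)$.
\end{remark}

\section{Sparse approximation}

In computations, one approximates the sets of the subsystems and forms the join of the approximations. For completeness we also derive the convergence statements of \cite{SK}.

\begin{theorem}\label{thm:conv}
Let $I_1,\dots,I_m$ cover $\{1,\dots,n\}$, and let $S=\join_jS_j$ and $S^l=\join_jS_j^l$ for $l=1,2,\dots$.
\begin{enumerate}
  \item If each $S_j$ is compact, $S_j\subset S_j^l$ and $\dist(S_j^l,S_j)\to0$, then $S\subset S^l$ and $\dist(S^l,S)\to0$.
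  \item If the $S_j$ and $S_j^l$ are measurable and $X$ is compact, then
  \[
    \lambda\bigl((S\,\Delta\,S^l)\cap X\bigr)\le\sum_{j=1}^m\lambda(S_j\,\Delta\,S_j^l)\,\lambda\bigl(\Pi_{\{1,\dots,n\}\setminus I_j}(X)\bigr).
  \]
\end{enumerate}
\end{theorem}

\begin{proof}
The sets $C_k:=\join_j\overline{B_{1/k}(S_j)}$ are compact and decreasing, and by \eqref{eq:cap} their intersection is $S$. For each $k$ we have $S\subset S^l\subset C_k$ when $l$ is large, so \eqref{eq:nested} gives the first claim. For the second we argue as in \cite{SK}. Up to the order of the coordinates, every point of $(S\,\Delta\,S^l)\cap X$ lies in one of the products $(S_j\,\Delta\,S_j^l)\times\Pi_{\{1,\dots,n\}\setminus I_j}(X)$. Add their measures.
\end{proof}

\begin{remark}
Compactness of the $S_j$ is used in the proof in \cite{SK}, although it is not listed in the statement there. It cannot simply be dropped. For $I_1=I_2=\{1\}$, $S_1=[-1,0)\cup\{2\}$, $S_2=(0,1]\cup\{2\}$ and $S_j^l=\overline{S_j}$, we get $S=\{2\}$ but $S^l=\{0,2\}$.
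\end{remark}

The next corollary uses the following result of \cite{KHJ}, which plays no role in the preceding proofs. Let the vector field be polynomial, and let the constraint set be defined by finitely many nonstrict polynomial inequalities, one of which describes a ball. Then the sum-of-squares hierarchy of \cite{KHJ} produces subsets of the constraint set that contain the MPI set and exceed it by a Lebesgue measure tending to zero.

\begin{corollary}
Let $f$ be polynomial, let $I_1,\dots,I_m$ be the output of Algorithm~\ref{alg}, and let $X=\join_jX_j$ with each $X_j$ of the form just described. Let $S_j^l$ be the $l$th approximation of $M_+^j$ in the hierarchy, and put $S^l=\join_jS_j^l$. Then $M_+\subset S^l\subset X$ and $\lambda(S^l\setminus M_+)\to0$. Every sum-of-squares multiplier has at most $\omega$ variables.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:sets} gives the inclusions, Theorem~\ref{thm:conv} the convergence, and Theorem~\ref{thm:graph} the number of variables.
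\end{proof}

\section{Conclusion}

The decomposition theorem of \cite{SK} rests on two facts. The subsystems found by the algorithm are the maximal pasts of the sparsity graph, and joins over subsystems commute with flow images and intersections. Any other set built from decomposable data by these two operations decomposes for the same reason. Examples are forward reachable sets and regions of attraction under time-dependent constraints.

\end{document}
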